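# Certifying Moments with Stein's Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein's identity imposes linear relations on the moments of an unnormalized density, but these relations rarely determine the moments. We show that the nonnegativity of squares supplies everything that is missing. Let $p\propto e^{-V}$, where $V$ is any polynomial for which all moments are finite. A polynomial has positive expectation if and only if it is a nonzero sum of squares plus the Stein transform of a polynomial vector field. No dissipativity, curvature or mixing condition is needed. Certificates of degree $2k$, computable by semidefinite programming, locate each moment to within $O(e^{-c\sqrt k})$, and no exponent larger than $1/2$ works for all potentials. If the leading form of $V$ is positive definite, the error is $O(e^{-ck})$ once $k$ exceeds a multiple of the inverse temperature; both orders are sharp. If some moment is infinite, then $-1$ has a certificate. These results settle the convergence of the Schwinger–Dyson bootstrap for every real polynomial potential in finitely many variables.

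## 1 Introduction

Let $P$ be a distribution on $\mathbb R^D$ whose density $p\propto e^{-V}$ is known up to normalization, and let $f$ be a polynomial. We would like to know how far a proposed value lies from $\mathbb E_Pf$. The information available without integration is Stein's identity,

$$\mathbb E_P[\mathcal Tg]=0,\qquad \mathcal Tg=\nabla\cdot g-\langle\nabla V,g\rangle .$$

A Stein discrepancy measures how badly an approximation $Q$ violates this identity [Gorham and Mackey, 2015, 2017]. Kanagawa, Gretton and Mackey [2022] showed that suitable kernel Stein discrepancies (KSDs) control moments. Their revised article with Barp characterizes Wasserstein convergence [Kanagawa et al., 2025]. Both works assume a dissipative diffusion with linearly growing drift, and their quantitative bounds depend on its mixing rate. Polynomial test functions are known to match moments exactly for Gaussian targets [Liu and Wang, 2018, Srinivasan et al., 2024].

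Behind these results lies the question of how much Stein's identity can prove about moments. The key step of Kanagawa et al. is a pointwise lower bound on some $\mathcal Tg$, which integrates to a moment bound. If that pointwise bound is witnessed by a sum of squares, the moment bound can be checked by comparing coefficients. For $V(x)=x^4$, for example,

$$\tfrac12-x^2=(x^2-\tfrac12)^2+\mathcal T(x/4)$$

proves that $\mathbb E_P[x^2]\le1/2$. We ask whether every true strict moment inequality has such a proof, and what degree the proof needs.

The search for these proofs is a semidefinite program. Versions of it are used for stationary diffusions [Kuntz et al., 2016] and volume computation [Lasserre, 2017]. In physics it is called the bootstrap [Anderson and Kruczenski, 2017, Lin, 2020]. The convergence arguments known to us rely on one of three features:

- compactness [Schmüdgen, 1991, Putinar, 1993, Schlosser et al., 2024];
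- a one-dimensional moment problem [Kazakov and Zheng, 2022; see Berenstein and Rodriguez, 2025, on rates];
- hypotheses forcing slow moment growth, as in the quantum result of Zhou and Keren [2026].

A general polynomial potential has none of these. Moreover, for $D\ge2$, a functional that is nonnegative on squares need not come from a measure [Berg et al., 1979].

This article answers the question for all polynomial potentials. The class includes Rosenbrock densities, finite lattice scalar field theories, and Gaussian-prior, Gaussian-noise posteriors with polynomial forward maps. Our contributions are threefold. First, we prove that the certificates are complete exactly when all moments exist. Second, we determine the best stretched-exponential convergence exponent valid for all such targets. Third, for positive definite leading forms, we show that a degree linear in the inverse temperature resolves isolated modes.

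## 2 Background

### 2.1 Notation and definitions

**Polynomials.** We write $\mathbb R[x]_m$ for the polynomials of degree at most $m$, and $\Sigma_{2k}$ for the sums of squares in $\mathbb R[x]_{2k}$. The potential $V$ is a nonconstant real polynomial of degree $d$ with leading form $V_d$.

**Coercivity.** We call $V$ *coercive* if $V(x)\to\infty$ as $|x|\to\infty$. This holds exactly when $e^{-V}$ has all moments. Indeed, a coercive polynomial grows at least like a positive power of $|x|$. Otherwise $V$ is bounded above along some sequence $x_j\to\infty$, and hence on balls of radius $|x_j|^{-d}$ around these points.

**Domains and constants.** We set $B_R=[-R,R]^D$ and $\mathbb D_R=\{z\in\mathbb C^D:|z|_\infty\le R\}$. Constants $c,C>0$ may change from line to line. They never depend on the degree and accuracy parameters $j,k,m,n$.

### 2.2 Stein certificates

**Definition 2.1.** For $2k\ge d$, the cone of level-$k$ certificates is

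$$\mathcal C_k=\Sigma_{2k}+\mathcal T\big(\mathbb R[x]_{2k-d+1}^D\big)\subset\mathbb R[x]_{2k}.$$

A *level-$k$ solution* is a linear functional $\Lambda$ on $\mathbb R[x]_{2k}$ with $\Lambda(1)=1$ that is nonnegative on $\mathcal C_k$. For coercive $V$, the *certification error* is

$$\varepsilon_k(f)=\inf\{\varepsilon\ge0:\ \varepsilon\pm(f-\mathbb E_Pf)\in\mathcal C_k\}.$$

Thus a level-$k$ solution has a positive semidefinite moment matrix and obeys the Stein identities of that level. The numbers $\sup\{a:f-a\in\mathcal C_k\}$ and $\inf\{a:a-f\in\mathcal C_k\}$ enclose $\mathbb E_Pf$ and lie within $\varepsilon_k(f)$ of it. Both are values of semidefinite programs built from the coefficients of $V$ and $f$.

**Lemma 2.2 (Duality).** Let $V$ be coercive and $\deg f\le2k$. Then $\mathcal C_k$ is closed, and $\varepsilon_k(f)=\sup|\Lambda(f)-\mathbb E_Pf|$, the supremum being over level-$k$ solutions.

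*Proof.* If $\sigma_n+\mathcal Tg_n$ converges, then $\mathbb E_P\sigma_n=\|\sigma_n\|_{L^1(P)}$ is bounded, so a subsequence of $\sigma_n$ converges. Since $\Sigma_{2k}$ is closed, so is $\mathcal C_k$. The formula follows by separation. A separating functional can be normalized after adding a small multiple of $\mathbb E_P$. ∎

## 3 Main results

### 3.1 Stein certificates are complete

**Theorem 3.1 (Stein Positivstellensatz).**

(a) Let $V$ be coercive. There are $c>0$ and $k_*$, depending only on $V$, such that every polynomial $f$ satisfies

$$\varepsilon_k(f)\le C_{V,f}\,e^{-c\sqrt k}\qquad\text{for }k\ge\max\{k_*,\deg f\}.$$

In particular, $\mathbb E_Pf>0$ if and only if $f=\sigma+\mathcal Tg$ for a nonzero sum of squares $\sigma$ and a polynomial vector field $g$.

(b) If $V$ is not coercive, then $-1\in\mathcal C_k$ for some $k$.

Consequently, the full system of Stein identities has a normalized solution that is nonnegative on squares exactly when $e^{-V}$ has all moments. That solution is then unique.

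The proof is in Sections 6.1–6.4, and we outline it here. Every solution of the Stein identities is an integral over a complex contour. The coordinates may have heavy tails on this contour, but $V$ has exponential tails and is real outside a compact set. We can therefore truncate the contour by multiplying by the square of an entire function of $V$. After truncation, positivity allows bounds on the real domain to control the contour integral. A cutoff of accuracy $e^{-n}$ costs degree $O(n^2)$, which gives the rate.

### 3.2 The exponent 1/2 is optimal

Convergence can be slower than exponential, even when the level-$k$ solutions are required to be probability measures.

**Theorem 3.2.** Let $D\ge2$ and $w=x_1\cdots x_{D-1}$. On $\mathbb R^{D-1}\times\mathbb R$, let

$$V(x,y)=|x|^2+y^2(1+w^2)^2 .$$

For every large $k$, some probability measure $Q_k$ is a level-$k$ solution and satisfies

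$$\varepsilon_k(w)\ge|\mathbb E_{Q_k}w-\mathbb E_Pw|\ge\exp\big(-Ck^{\frac12+\frac1{2D}}\log k\big).$$

Hence $\sqrt k$ in Theorem 3.1 cannot be replaced by $k^\gamma$ for any fixed $\gamma>1/2$.

The proof is in Section 6.5.

### 3.3 Exponential convergence at every temperature

**Theorem 3.3.** Suppose that $V_d>0$ on $\mathbb R^D\setminus\{0\}$. For each polynomial $f$ there are $c,C>0$, depending only on $V$ and $f$, with the following property. For every $\beta\ge1$, the potential $\beta V$ satisfies

$$\varepsilon_k(f)\le Ce^{-ck}\qquad\text{whenever }k\ge C\beta .$$

The proof is in Section 6.6. The potential may have several wells, in which case its Langevin diffusion can take time $e^{\Theta(\beta)}$ to mix.

### 3.4 Consequences for the KSD

Let $\kappa$ be a kernel with reproducing kernel Hilbert space $\mathcal H_\kappa$. For $Q$ with all moments finite, let $\mathcal S(Q,\kappa)$ be the supremum of $|\mathbb E_Q\mathcal Tg|$ over the unit ball of $\mathcal H_\kappa^D$. Put $\kappa_k(x,y)=(1+\langle x,y\rangle)^{2k}$, and let $\kappa_{\rm M}$ be a twice continuously differentiable Matérn kernel.

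**Corollary 3.4.** Let $V$ be coercive.

(a) For each polynomial $f$ and each large $k$, there is $C_{k,f}$ such that every such $Q$ satisfies

$$|\mathbb E_Qf-\mathbb E_Pf|\le\varepsilon_k(f)+C_{k,f}\,\mathcal S(Q,\kappa_k).$$

(b) For each $q\ge1$ there is $k$ such that $\mathcal S(Q_n,\kappa_k+\kappa_{\rm M})\to0$ implies $Q_n\to P$ in $q$-Wasserstein distance.

*Proof.* Integrate $\varepsilon_k(f)\pm(f-\mathbb E_Pf)=\sigma_\pm+\mathcal Tg_\pm$ against $Q$. This gives (a) with $C_{k,f}=\max_\pm\|g_\pm\|$.

For (b), apply (a) to $|x|^{2m}$ with $2m>q$. The sequence is then tight and has uniformly integrable $q$-th moments. The Matérn space contains $C_c^\infty$, so each weak limit point $Q$ satisfies $\mathbb E_Q\mathcal Tg=0$ for all $g\in C_c^\infty$. This says that $\nabla(e^VQ)=0$ as a distribution, so $Q=P$. ∎

Part (b) follows the uniform integrability argument of Kanagawa et al. [2022, Section 3.2]. Here the certificate provides the coercive function that they obtain from dissipativity.

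## 4 Examples

### 4.1 A target without dissipativity

Consider the bimodal, curved target with

$$V(x,y)=(x^2-1)^2+(y-x^5)^2 .$$

Along $y=2x^5$ we have $\langle(x,y),\nabla V\rangle\sim-6x^{10}$, so the Langevin drift is not dissipative. Also, $(\mathbb E_Py^{2m})^{1/(2m)}$ has order $m^{5/4}$, so Carleman's condition fails. Theorem 3.1 and Corollary 3.4 nevertheless apply.

### 4.2 Isolated modes

Kanagawa et al. [2022, Section 4.3] observe that the KSD has difficulty detecting the weights of isolated modes. The double well shows what this difficulty costs in degree.

**Proposition 4.1.** Let $V(x)=\beta(x^2-1)^2$ with $\beta\ge1$, and let $k\ge2$. There are absolute constants $c,C>0$ such that:

(a) if $k\le c\beta$, some probability measure on $(0,\infty)$ with mean at least $1/2$ is a level-$k$ solution;

(b) if $k\ge\beta$, then $\varepsilon_k(x)\ge e^{-Ck}$.

The proof is in Section 6.7. Thus both the threshold and the rate in Theorem 3.3 have the correct order. Below the threshold, a distribution can omit a mode and still satisfy every tested identity exactly.

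## 5 Conclusion

For polynomial potentials with all moments finite, Stein's identity and the nonnegativity of squares prove every strict moment inequality. Accuracy $\varepsilon$ needs degree only $O(\log^2(1/\varepsilon))$.

Our constants depend on $V$, and we do not claim polynomial cost in the dimension. The constant $C_{k,f}$ in Corollary 3.4 can be large, so isolated modes remain difficult for a KSD computed from random samples. In fixed dimension $D\ge2$, the optimal exponent lies between $1/2$ and $1/2+1/(2D)$, and its value remains open.

## References

P. Anderson and M. Kruczenski. Loop equations and bootstrap methods in the lattice. *Nucl. Phys. B*, 921, 2017.

D. Berenstein and V. Rodriguez. Goldilocks and the bootstrap. arXiv:2503.00104, 2025.

C. Berg, J. Christensen, and C. Jensen. A remark on the multidimensional moment problem. *Math. Ann.*, 243, 1979.

C. Berg and P. Maserick. Exponentially bounded positive definite functions. *Illinois J. Math.*, 28, 1984.

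J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

M. Bogovskii. Solution of the first boundary value problem for the equation of continuity of an incompressible medium. *Dokl. Akad. Nauk SSSR*, 248, 1979.

A. Dimca and M. Saito. On the cohomology of a general fiber of a polynomial map. *Compositio Math.*, 85:299–309, 1993.

J. Gorham and L. Mackey. Measuring sample quality with Stein's method. *NeurIPS*, 2015.

J. Gorham and L. Mackey. Measuring sample quality with kernels. *ICML*, 2017.

S. Gribling, E. de Klerk, and J. Vera. Revisiting the convergence rate of the Lasserre hierarchy for polynomial optimization over the hypercube. Preprint, 2025.

A. Grothendieck. On the de Rham cohomology of algebraic varieties. *Publ. Math. IHÉS*, 29, 1966.

R. Hardt, P. Lambrechts, V. Turchin, and I. Volić. Real homotopy theory of semi-algebraic sets. *Algebr. Geom. Topol.*, 11, 2011.

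M. Hien and C. Roucairol. Integral representations for solutions of exponential Gauß–Manin systems. *Bull. Soc. Math. France*, 136, 2008.

H. Kanagawa, A. Gretton, and L. Mackey. Controlling moments with kernel Stein discrepancies. arXiv:2211.05408v1, 2022.

H. Kanagawa, A. Barp, A. Gretton, and L. Mackey. Controlling moments with kernel Stein discrepancies. Revised version of arXiv:2211.05408, 2025.

V. Kazakov and Z. Zheng. Analytic and numerical bootstrap for one-matrix model and "unsolvable" two-matrix model. *JHEP*, 2022.

J. Kuntz, M. Ottobre, G.-B. Stan, and M. Barahona. Bounding stationary averages of polynomial diffusions via semidefinite programming. *SIAM J. Sci. Comput.*, 38, 2016.

J. Lasserre. Computing Gaussian and exponential measures of semi-algebraic sets. *Adv. Appl. Math.*, 91, 2017.

H. Lin. Bootstraps to strings: solving random matrix models with positivity. *JHEP*, 2020.

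Q. Liu and D. Wang. Stein variational gradient descent as moment matching. *NeurIPS*, 2018.

F. Pham. La descente des cols par les onglets de Lefschetz, avec vues sur Gauss–Manin. *Astérisque*, 130, 1985.

M. Putinar. Positive polynomials on compact semi-algebraic sets. *Indiana Univ. Math. J.*, 42, 1993.

B. Reznick. Uniform denominators in Hilbert's seventeenth problem. *Math. Z.*, 220, 1995.

M. Saito, B. Sturmfels, and N. Takayama. *Gröbner Deformations of Hypergeometric Differential Equations*. Springer, 2000.

C. Schlosser, M. Tacchi, and A. Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436, 2024.

K. Schmüdgen. The K-moment problem for compact semi-algebraic sets. *Math. Ann.*, 289, 1991.

N. Srinivasan, M. Sutton, C. Drovandi, and L. South. The polynomial Stein discrepancy for assessing moment convergence. arXiv:2412.05135, 2024.

Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

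Y. Zhou and D. Keren. Convergence without finite exactness in the eigenstate quantum bootstrap. arXiv:2610.07775, 2026.

## 6 Proofs of main results

The cited results (R1)–(R7) and three elementary lemmas are collected in Section 7.

### 6.1 Exact solutions and complex contours

Let $\mathcal E$ be the space of real linear functionals on $\mathbb R[x]$ that vanish on $\mathcal T(\mathbb R[x]^D)$. This subsection assumes neither positivity nor coercivity.

**Lemma 6.1.** There are integers $k_0,k_1\ge0$ such that every $f\in\mathbb R[x]_m$ equals $f_0+\mathcal Tg$ with $\deg f_0\le k_0$ and $\deg g\le m+k_1$. If $f\in\mathcal T(\mathbb R[x]^D)$, one can take $f_0=0$.

*Proof.* The operators $\partial_i+(\partial_iV)$ generate a holonomic ideal annihilating $e^{-V}$. By (R1), $(b(\theta)-S)e^{-V}=0$. Taking real parts, we may assume that $b$ and $S$ are real. Since $x^\alpha\theta=(\theta-|\alpha|)x^\alpha$, the operator

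$$b(\theta-|\alpha|)x^\alpha-x^\alpha S$$

also annihilates $e^{-V}$. Moving all derivatives to the left writes it as

$$b(-|\alpha|)x^\alpha-h+\sum_i\partial_iA_i .$$

Here $h$ is a polynomial of degree less than $|\alpha|$, because reordering preserves weights. Each $A_i$ has order at most $C$ and coefficients of degree at most $|\alpha|+C$. Thus $A_ie^{-V}=g_ie^{-V}$ with $\deg g_i\le|\alpha|+C$, and

$$b(-|\alpha|)x^\alpha=h-\mathcal Tg .$$

Choose $k_0$ so that $b(-m)\ne0$ for all integers $m>k_0$, and reduce degrees inductively. Finally, the finite-dimensional space $\mathbb R[x]_{k_0}\cap\mathcal T(\mathbb R[x]^D)$ has preimages of bounded degree. Increasing $k_1$ gives the last claim. ∎

It follows that $\mathcal E$ is finite-dimensional, with norm

$$\|\Lambda\|=\max_{|\alpha|\le k_0}|\Lambda(x^\alpha)| .$$

For large $k$, a level-$k$ solution vanishes on $\mathbb R[x]_k\cap\mathcal T(\mathbb R[x]^D)$. It therefore agrees on $\mathbb R[x]_k$ with an element of $\mathcal E$.

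Contour representations of such functionals go back to Pham [1985]; see also Hien and Roucairol [2008, Theorem 2.4]. We derive a version with the growth bounds that we need.

**Lemma 6.2.** There are a closed ball $\Gamma_0\subset\mathbb C^D$, a number $t_0\ge2$ and an integer $A\ge1$ with the following property. Put

$$\Gamma_1=\{z\in\mathbb C^D:V(z)\in[t_0,\infty),\ |z|\le V(z)^A\},\qquad\Gamma=\Gamma_0\cup\Gamma_1 .$$

Each $\Lambda\in\mathcal E$ is integration against a complex measure $\nu_\Lambda$ on $\Gamma$, depending linearly on $\Lambda$, with

$$\int e^{|V|/2}\,d|\nu_\Lambda|\le C\|\Lambda\|. \tag{1}$$

For all large $t$ and all polynomial fields $g$, we also have $|\nu_\Lambda|(V=t)=0$ and

$$\int_{|V|\le t}\mathcal T\big((t-V)g\big)\,d\nu_\Lambda=0 . \tag{2}$$

*Proof.* Write $X_t=V^{-1}(t)\subset\mathbb C^D$. Choose $t_0$ so large that (R2) holds for $t\ge t_0$ and $V$ is semialgebraically trivial over $[t_0,\infty)$, as in (R4). Represent a basis of $\widetilde H_{D-1}(X_{t_0};\mathbb C)$ by compact semialgebraic cycles.

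For a linear combination $\gamma$ of these cycles, the trivialization gives cycles $\gamma_t$ in $X_t$. Let $\Delta_t$ be the cone over $\gamma$ from the origin, plus the chain swept out by $\gamma_s$ for $t_0\le s\le t$. Orient it so that $\partial\Delta_t=\gamma_t$, and take $\Gamma_0$ to contain all the cones. By (R4), $\gamma_t$ lies in $\{|z|\le t^A\}$ for some $A$. The volumes of $\Delta_t$ and $\gamma_t$ grow at most polynomially in $t$.

Integrating $e^{-V}dz$ over the resulting infinite chain defines a measure $\nu_\gamma$ on $\Gamma$, where $dz=dz_1\wedge\cdots\wedge dz_D$. It integrates $e^{|V|/2}$, and it gives no mass to the lower-dimensional slices $\gamma_t$. Stokes' formula gives

$$\int_{\Delta_t}(\mathcal Tg)e^{-V}dz=e^{-t}\int_{\gamma_t}\iota_g\,dz ,$$

where $\iota_g$ denotes contraction. This proves (2) for $\nu_\gamma$. Letting $t\to\infty$ shows that $\nu_\gamma$ defines an element $\Lambda_\gamma$ of $\mathcal E\otimes\mathbb C$. By the dimension count (R2), it remains to show that $\gamma\mapsto\Lambda_\gamma$ is injective.

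Suppose $\Lambda_\gamma=0$. For a polynomial $f$, let $\mu$ be the image of $f\nu_\gamma$ under $V$. It is supported on $E=\{|s|\le r\}\cup[r,\infty)$ for some $r>\sup_{\Gamma_0}|V|$. It integrates $e^{|s|/4}$, and $\int s^m d\mu=0$ for every $m\ge0$. Its Laplace transform $\int e^{-\tau s}d\mu(s)$ therefore vanishes for $\operatorname{Re}\tau>-1/4$.

Multiplying by $e^{\tau\zeta}$ and integrating over $\tau>0$ gives $\int(s-\zeta)^{-1}d\mu(s)=0$ for $\operatorname{Re}\zeta<-r$. The same then holds on the connected set $\mathbb C\setminus E$. By Stieltjes inversion, $\mu$ vanishes on $(r,\infty)$.

Thus $\int_{\Delta_t}f\,dz$ is constant for large $t$. Taking $f=\nabla\cdot g$ shows that $J(t)=\int_{\gamma_t}\iota_g\,dz$ is constant. Replacing $g$ by $Vg$ shows that $tJ(t)$ is constant too, so $J=0$. Every polynomial $(D-1)$-form therefore integrates to zero over $\gamma_t$, and (R3) gives $\gamma=0$. ∎

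### 6.2 Positivity transfers bounds from the real domain

Fix $t_*\ge t_0$ exceeding $|z|$ and $|V(z)|$ on $\Gamma_0$. We use the cutoffs $\psi_{j,t}$ of Lemma 7.1. For $t\ge t_*$ we have $|\psi_{j,t}(V)|\le2$ on $\Gamma$. By (1), Lemma 7.1(iv) and Cauchy's estimate for derivatives, the Stein identities pass to the limit of Taylor polynomials:

$$\int\mathcal T\big(\psi_{j,t}(V)g\big)\,d\nu_\Lambda=0\qquad\text{for every polynomial field }g. \tag{3}$$

**Lemma 6.3.** Fix $t\ge t_*$ and $K\ge1$, and put $R=3(32t)^A$. There is $C$ such that the following holds for all integers $n\ge1$. Let $\Lambda\in\mathcal E$ be nonnegative on squares of degree at most $Cn^2$. Let $\Psi$ be entire and real on $\mathbb R^D$, with

$$|\Psi|\le e^{Kn}\ \text{on }\mathbb D_{4R},\qquad|\Psi|\le\delta\ \text{on }B_R\cup\big(\Gamma\cap\{|V|>t\}\big).$$

Then $\big|\int\Psi\,d\nu_\Lambda\big|\le Cn^D(\delta+e^{-n})\|\Lambda\|$.

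*Proof.* Assume $\|\Lambda\|=1$. Set

$$m=\lceil(K+1)n\rceil,\quad j=3Am,\quad N=324j^2,\quad\rho=R/3,\quad\psi=\psi_{j,t}.$$

Define $L(h)=\int\psi(V)^2h\,d\nu_\Lambda$. This is real for real $h$, being a limit of values of $\Lambda$.

**Step 1: Bounding $L$ by a real supremum.** For $|\alpha|\le6m$, on $\Gamma_1$ we have

$$|\psi(V)^2z^\alpha|\le\min\{1,32t/V\}^{6Am}\,V^{A|\alpha|}\le\rho^{|\alpha|}.$$

On $\Gamma_0$ the bound $4\rho^{|\alpha|}$ holds. Hence $|L(h)|\le C\|h\|_\rho$ on $\mathbb R[x]_{6m}$, in the notation of Lemma 7.2.

Let $\psi^{[N]}$ be the Taylor polynomial of degree $N$. Lemma 7.1(iv) gives

$$|\psi(V)^2-\psi^{[N]}(V)^2|\le5\cdot2^{-N}e^{|V|/4}\quad\text{on }\Gamma .$$

If $\deg h\le3m$, then $|h|^2\le(Cm)^{Cm}e^{|V|/4}\|h\|_\rho^2$ on $\Gamma$. The square $(\psi^{[N]}(V)h)^2$ has degree $O(n^2)$, so $\Lambda$ is nonnegative on it. By (1), and since $N\ge m^2$,

$$L(h^2)\ge-2^{-N}(Cm)^{Cm}\|h\|_\rho^2\ge-C9^{-m}\|h\|_\rho^2 .$$

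Lemma 7.2 now yields

$$|L(h)|\le Cm^D\sup_{B_R}|h|\qquad(\deg h\le m). \tag{4}$$

**Step 2: Approximating $\Psi$.** The homogeneous Taylor term of $\Psi$ of degree $l$ is bounded by $e^{Kn}(|z|_\infty/4R)^l$. Let $h$ be the Taylor polynomial of degree $m$. Then $|\Psi-h|\le e^{-n}$ on $\mathbb D_R$.

On $\Gamma\cap\mathbb D_R$, the quantity $|(1-\psi(V)^2)\Psi|$ is at most $3e^{Kn-j}\le3e^{-n}$ where $|V|\le t$. It is at most $\delta$ where $|V|>t$.

On $\Gamma\setminus\mathbb D_R$ we have $V>t$, so $|\Psi|\le\delta$. There we also have

$$|\psi(V)^2h|\le\Big(\frac{R}{3|z|_\infty}\Big)^{6m}\,2e^{Kn}\Big(\frac{|z|_\infty}R\Big)^m\le e^{-n}.$$

Altogether, $|\Psi-\psi(V)^2h|\le\delta+7e^{-n}$ on $\Gamma$. Integrate this bound and apply (4). ∎

### 6.3 Proof of Theorem 3.1(a)

Adding a constant, we assume $V\ge0$ on $\mathbb R^D$. Throughout, $n$ is a large integer.

**Step 1: A truncation that preserves information.** Let $\phi=\psi_{n,t_1}(V)$ with $t_1\ge t_*$. For $|\alpha|\le k_0$, (1) and Lemma 7.1 give

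$$\int|1-\phi|\,|z^\alpha|\,d|\nu_\Lambda|\le C(e^{-n}+e^{-t_1/4})\|\Lambda\|,$$

with $C$ independent of $t_1$. Note that $\|\mathbb E_P\|\ge1$. Fix $t_1$ so large that, for all large $n$,

$$\Big|\int\phi z^\alpha d\nu_\Lambda-\Lambda(x^\alpha)\Big|\le\frac{\|\Lambda\|}{2\|\mathbb E_P\|}\qquad(\Lambda\in\mathcal E,\ |\alpha|\le k_0). \tag{5}$$

By coercivity, choose $R_1\ge1$ with $V\ge100t_1$ outside $B_{R_1}$. Choose $t_2\ge\max\{t_1,R_1\}$ with $V\le t_2-1$ on $B_{R_1}$. Put $t=100t_2$ and $R=3(32t)^A$.

**Step 2: Solving a truncated Stein equation.** Let $f=x^\alpha$ with $|\alpha|\le k_0$. Choose the real number $a$ so that $F=\phi\,(f-a)e^{-V}$ has integral zero on $B_R$. Then $|a|\le C$, and $|F|\le Ce^{-n}$ on $B_R\setminus B_{R_1}$.

Let $\eta(s)\propto e^{-ns^2}$ have integral one on $[-R,R]$. Define

$$F_i(x)=\eta(x_1)\cdots\eta(x_i)\int_{[-R,R]^i}F(s_1,\dots,s_i,x_{i+1},\dots,x_D)\,ds,$$

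$$G_i(x)=\int_{-R}^{x_i}(F_{i-1}-F_i)(x_1,\dots,x_{i-1},s,x_{i+1},\dots,x_D)\,ds .$$

Since $F_0=F$ and $F_D=0$, we have $\nabla\cdot G=F$.

Each $F_i$ is $O(n^De^{-n})$ on $B_R\setminus B_{R_1}$. The integral defining $G_i$ vanishes when $x_i=R$, so it can be computed from either face of the cube. For $x\in B_R\setminus B_{R_1}$, one of these two segments avoids $B_{R_1}$. Therefore the entire field $g^*=e^VG$ satisfies

$$\mathcal Tg^*=\phi\,(f-a),\qquad|g^*|\le Cn^De^{-n}\ \text{on }B_R\setminus B_{R_1}.$$

By Lemma 7.1(iii), $|g^*|\le e^{K_0n}$ on $\mathbb D_{8R}$ for some $K_0$. Let $g$ be its Taylor polynomial of degree $\lceil(K_0+1)n\rceil$. Cauchy's estimates give, for some $K_1$,

$$|g-g^*|+|\mathcal T(g-g^*)|\le Ce^{-n}\quad\text{on }B_R,$$

$$|\mathcal Tg|+|\langle\nabla V,g\rangle|\le(2+|z|)^{K_1n}\quad\text{on }\mathbb C^D .$$

**Step 3: Bounding the residual.** Let $\chi=\psi_{K_2n,t_2}(V)$, where $K_2$ is a large integer. Put

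$$\Psi=\phi\,(f-a)-\mathcal T(\chi g)=(1-\chi)\phi\,(f-a)+\chi\,\mathcal T(g^*-g)-\langle\nabla\chi,g\rangle .$$

We estimate $\Psi$ on three regions.

- On $B_{R_1}$, both $1-\chi$ and $\nabla\chi$ are $O(e^{-K_2n})$. Thus $|\Psi|\le Ce^{-n}$ if $K_2$ is large.
- On $B_R\setminus B_{R_1}$, we have $\phi\le e^{-n}$, $|\nabla\chi|\le Cn$ and $|g|\le Cn^De^{-n}$. Thus $|\Psi|\le Cn^{D+1}e^{-n}$.
- On $\Gamma\cap\{|V|>t\}$, we have $|\phi\,(f-a)|\le C(32t_1/V)^nV^{Ak_0}\le Ce^{-n}$. Also $32t_2/V\le V^{-c_0}$ there, for some $c_0>0$ depending only on $t_2$. Hence $|\mathcal T(\chi g)|\le CnV^{((A+1)K_1-c_0K_2)n}\le Ce^{-n}$ if $K_2$ is large.

Fix such a $K_2$. Lemma 7.1(iii) gives $|\Psi|\le e^{Kn}$ on $\mathbb D_{4R}$ for some $K$. By (3) and Lemma 6.3,

$$\Big|\int\phi\,(f-a)\,d\nu_\Lambda\Big|\le Ce^{-n/2}\|\Lambda\| \tag{6}$$

for every $\Lambda\in\mathcal E$ that is nonnegative on squares of degree at most $C_*n^2$. The number $a$ does not depend on $\Lambda$.

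**Step 4: Removing the truncation.** Take such a $\Lambda$ with $\Lambda(1)=1$. By (5), $\int\phi\,d\nu_{\mathbb E_P}\ge1/2$. Hence there is a real $\lambda$ with $|\lambda|\le C\|\Lambda\|$ such that $\Delta=\Lambda-\lambda\mathbb E_P$ satisfies $\int\phi\,d\nu_\Delta=0$.

Applying (6) to both $\Lambda$ and $\mathbb E_P$ gives

$$\Big|\int\phi z^\alpha d\nu_\Delta\Big|\le Ce^{-n/2}\|\Lambda\|\qquad(|\alpha|\le k_0).$$

Now (5), applied to $\Delta$, gives $\|\Delta\|\le Ce^{-n/2}\|\Lambda\|$. Since $\Delta(1)=1-\lambda$, we obtain

$$\|\Lambda-\mathbb E_P\|\le Ce^{-n/2}\|\Lambda\| .$$

For large $n$ this implies $\|\Lambda\|\le2\|\mathbb E_P\|$. By Lemma 6.1, $|\Lambda(f)-\mathbb E_Pf|\le C_{V,f}e^{-n/2}$ for every polynomial $f$.

Finally, a level-$k$ solution agrees on $\mathbb R[x]_k$ with an element of $\mathcal E$. Take $n=\lfloor\sqrt{k/C_*}\rfloor$ and apply Lemma 2.2 to obtain the rate. If $\mathbb E_Pf>\varepsilon_k(f)$, then $f$ is a positive constant plus an element of $\mathcal C_k$. The converse follows by integration. ∎

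### 6.4 Proof of Theorem 3.1(b)

Let $\Lambda\in\mathcal E$ be nonnegative on all squares. We show that $\Lambda=0$. For large $\tau$, put

$$\Lambda_\tau(h)=\int_{|V|\le\tau}h\,d\nu_\Lambda .$$

By Lemma 7.1(iv), $\int\Phi(V)^2h^2d\nu_\Lambda\ge0$ whenever $\Phi$ is a cutoff or a difference of two cutoffs. Letting $j\to\infty$ in Lemma 7.1(i) and (v), we find that $\Lambda_\tau$ and $\Lambda_{\tau'}-\Lambda_\tau$ are nonnegative on squares for $\tau'>\tau$. Their moments grow at most exponentially.

By (R6), $\Lambda_\tau$ is given by a compactly supported positive measure $Q_\tau$ on $\mathbb R^D$, and $Q_\tau\le Q_{\tau'}$. Polynomials are dense in $C^1$ on compact sets. Hence (2) gives $\int\mathcal Tg\,dQ_\tau=0$ for all smooth $g$ compactly supported in $\{V<\tau\}$. On each component of this set, $Q_\tau$ is therefore a multiple of $e^{-V}dx$. Having compact support, it vanishes on every unbounded component.

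Since $V$ is not coercive, some sublevel set is unbounded. Being semialgebraic, it has an unbounded component. Choose a ball that meets this component and contains the support of $Q_\tau$. For large $\tau'$, the ball lies in an unbounded component of $\{V<\tau'\}$. Thus $Q_\tau=0$, and letting $\tau\to\infty$ gives $\Lambda=0$.

The image of the sums of squares in the finite-dimensional space $\mathbb R[x]/\mathcal T(\mathbb R[x]^D)$ is therefore a convex cone with trivial dual. It is the whole space, and in particular it contains the class of $-1$. ∎

### 6.5 Proof of Theorem 3.2

Put $\ell=D-1$. For a polynomial $h(x,y)$, define $\hat h$ by

$$\hat h(x)\,e^{-|x|^2}=\int_{\mathbb R}h(x,y)e^{-V(x,y)}dy .$$

If $\deg h\le2k$, then $\hat h=u/(1+w^2)^{2k+1}$ for a polynomial $u$ of degree at most $Ck$. Define

$$\Delta(h)=\frac1{(2\pi i)^\ell}\oint_{|x_1|=\dots=|x_\ell|=r}\hat h(x)\,e^{-x_1^2-\dots-x_\ell^2}dx .$$

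This is a real Laurent coefficient, independent of $r>1$. For $h=\mathcal Tg$ the integrand is a divergence in $x$, so $\Delta\in\mathcal E$. We have $\mathbb E_Pw=0$, while expanding $w/(1+w^2)$ in powers of $1/w$ gives

$$\Delta(w)=\sqrt\pi\sum_{m\ge0}\frac{(-1)^{m(\ell+1)}}{(m!)^\ell}>0 .$$

Take $r=k^{1/(2D)}$ and normalize $\int|h|e^{-V}=1$. By Lemma 7.3, it suffices to show that $\log|\hat h|\le Cr\sqrt k\log k$ on the torus.

**Step 1: A bound at real points.** We have $\int|\hat h|e^{-|x|^2}\le1$. On a cube of side $k^{-1}(1+|x|)^{-\ell}$ centered at $x$, both $(1+w^2)^{2k+1}$ and $e^{-|x|^2}$ vary by bounded factors. Applying (R7) to $u$ gives $|\hat h(x)|\le(k(1+|x|))^Ce^{|x|^2}$. Applying it on $[-1,1]^\ell$ gives $|\hat h(x)|\le(2+|x|)^{Ck}$. Hence

$$\log|\hat h(x)|\le C\log k+C\min\{|x|^2,\ k\log(2+|x|)\}\qquad(x\in\mathbb R^\ell). \tag{7}$$

**Step 2: A real rational curve through each torus point.** Given angles $\theta_1,\dots,\theta_\ell$ and real numbers $\lambda_j$, put

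$$q_j(\zeta)=\lambda_j(\zeta^2+1)+\zeta\cos\theta_j-\sin\theta_j,\qquad x_j(\zeta)=r\,q_j(\zeta)/\zeta .$$

Then $x_j(i)=re^{i\theta_j}$. The discriminant of $q_j$ is $1-(2\lambda_j-\sin\theta_j)^2$. A given real number is a root of $q_j$ for only one value of $\lambda_j$. We can therefore choose nonzero $\lambda_j$ such that $q=\prod_jq_j$ has $2\ell$ simple real roots. The same choice works for nearby angles, so by compactness all constants below are uniform in the angles.

Let $\Psi(\zeta)=\hat h(x(\zeta))$. Its nonreal poles solve $q(\zeta)=\pm ir^{-\ell}\zeta^\ell$. For large $k$, they lie within $Cr^{-\ell}$ of the real axis and have total multiplicity at most $Ck$. The Poisson–Jensen formula gives

$$\log|\Psi(i)|\le\frac1\pi\int_{\mathbb R}\frac{\log|\Psi(s)|}{1+s^2}\,ds+\sum_{\text{poles }\zeta,\ \operatorname{Im}\zeta>0}\log\Big|\frac{i-\bar\zeta}{i-\zeta}\Big| .$$

The sum is at most $Ckr^{-\ell}=Cr\sqrt k$. For the integral, use (7), the bound $|x(s)|\le Cr(|s|+|s|^{-1})$, and the symmetry $s\mapsto1/s$. It is at most

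$$C\log k+C\int_1^\infty\min\{r^2s^2,\ k\log(2rs)\}\,\frac{ds}{s^2}\le Cr\sqrt k\log k,$$

where we split the integral at $s=\sqrt k/r$. ∎

### 6.6 Proof of Theorem 3.3

For an integer $n\ge\beta$, put $\tau=(\beta/n)^{1/d}$ and $y=\tau x$. Then $\beta V(x)=nW(y)$, where $W(y)=\tau^dV(y/\tau)$. The polynomials $W$ have leading form $V_d$ and uniformly bounded coefficients.

We show that, for each monomial $f(y)$, there is an integer $M$ such that

$$|\Lambda(f)-\mathbb E_Pf|\le Ce^{-n} \tag{8}$$

for every solution $\Lambda$ of level at least $3Mn$ for the potential $nW$. The theorem follows with $n=\lfloor k/(3M)\rfloor$, since undoing the scaling costs only a power of $n$.

Put $m=Mn$. Below, only constants written $C_M$ may depend on $M$. By mixing with $\mathbb E_P$, we may assume that $\Lambda$ is positive on nonzero squares.

**Step 1: Moment growth.** Put $l=3m$. By Cauchy–Schwarz, the sequence $\Lambda(|y|^{2i})$, $0\le i\le l$, is log-convex. With $\rho=\Lambda(|y|^{2l})^{1/(2l)}$, it follows that

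$$|\Lambda(|y|^{2i}y^\alpha)|\le\rho^{2i+|\alpha|}\qquad(2i+|\alpha|\le2l). \tag{9}$$

To see this, split $y^\alpha$ into two monomials of degree at most $l-i$ and apply Cauchy–Schwarz to $\Lambda(|y|^{2i}\,\cdot)$. Then use that $|y|^{2|\alpha'|}-y^{2\alpha'}$ is a sum of squares for every $\alpha'$.

By (R5), $|y|^{2l-d}(d\,V_d-c|y|^d)$ is a sum of squares for a small $c>0$ and all large $M$. The Stein identity for $g=|y|^{2l-d}y$ reads

$$n\,\Lambda\big(|y|^{2l-d}\langle y,\nabla W\rangle\big)=(D+2l-d)\,\Lambda(|y|^{2l-d}).$$

Together with (9), this gives $c\rho^d\le C(1+\rho)^{d-1}+CM$. Hence $3\rho\le R:=C_1M^{1/d}$ for some $C_1\ge1$. Lemma 7.2 yields

$$|\Lambda(h)|\le Cm^D\sup_{B_R}|h|\qquad(\deg h\le m). \tag{10}$$

Applying (9) to $\mathbb E_P$ shows that $a=\mathbb E_Pf$ satisfies $|a|\le C_M$.

**Step 2: An analytic Stein solution.** We use the formula of Bogovskii [1979] with an analytic weight. Let $F=(f-a)e^{-nW}$, and let $\eta(y)\propto\exp(-Kn\sum_iy_i^d)$ be a probability density, with $K$ chosen below. Define the entire field

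$$G(z)=-\int_{S^{D-1}}\int_0^\infty\!\!\int_0^\infty\omega\,(r+s)^{D-1}\eta(z-r\omega)F(z+s\omega)\,dr\,ds\,d\omega .$$

On this integrand, $\langle\omega,\nabla_z\rangle$ acts as $\partial_s-\partial_r$. Thus $\nabla\cdot G=F\int\eta-\eta\int F=F$ on $\mathbb R^D$. The field $g^*=e^{nW}G$ therefore solves $\mathcal Tg^*=f-a$.

Let $z=y+iv$ with $|v|_\infty\le1$. Put $u=y-r\omega$ and $\widetilde W(\xi)=\operatorname{Re}W(\xi+iv)$. For $\lambda\ge0$,

$$\frac d{d\lambda}\widetilde W(u+\lambda\omega)=d\,\lambda^{d-1}V_d(\omega)+O\big((1+|u|)(1+|u|+\lambda)^{d-2}\big).$$

This is at least $1$ for $\lambda\ge C(1+|u|)$, and at least $-C(1+|u|)^{d-1}$ for smaller $\lambda$. Integrating from $r$ to $r+s$ gives

$$\widetilde W(y+s\omega)-\widetilde W(y)\ge s-C(1+|u|)^d .$$

Also $\operatorname{Re}\sum_j(u_j+iv_j)^d\ge c|u|^d-C$. For a large $K$ independent of $M$, we conclude that

$$\big|e^{nW(z)}\eta(z-r\omega)e^{-nW(z+s\omega)}\big|\le e^{C_2n}e^{-s-|u|},$$

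with $C_2$ independent of $M$. Since $|u|\ge r-|y|$, it follows that $|g^*(z)|\le C_Me^{C_2n}$ for $|y|_\infty\le2R$ and $|v|_\infty\le1$.

**Step 3: Polynomial approximation.** This region contains the product of Bernstein ellipses around $[-R,R]$ with parameter $e^{1/(2R)}$. The Chebyshev coefficient of $g^*$ of index $\alpha$ on $B_R$ is thus at most $C_Me^{C_2n-|\alpha|/(2R)}$. Truncating at total degree $m-d$ gives a polynomial field $g$ with

$$\|g-g^*\|_{C^1(B_R)}\le C_Me^{C_2n-m/(4R)} .$$

Now $m/(4R)=nM^{1-1/d}/(4C_1)$. Fix $M\ge\deg f$ so large that this exceeds $(C_2+2)n$. The polynomial $h=f-a-\mathcal Tg$ has degree at most $m$ and is bounded by $C_Mne^{-2n}$ on $B_R$. Since $\Lambda(h)=\Lambda(f)-a$, (10) proves (8). ∎

### 6.7 Proof of Proposition 4.1

Define

$$I(h)=\operatorname{Re}\int_0^{i\infty}he^{-V}dz,\qquad\Delta(h)=\int_0^\infty he^{-V}dx-I(h).$$

For $h=\mathcal Tg$ both integrals equal $-g(0)e^{-\beta}$, so $\Delta\in\mathcal E$. Let $\deg h\le2k$.

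(a) On $[0.9,1.1]$ we have $V\le\beta/10$. By (R7), $|I(h)|\le\delta\int_0^\infty|h|e^{-V}$, where

$$\delta=C^ke^{\beta/10}\int_0^\infty(1+s)^{2k}e^{-\beta(1+s^2)^2}ds .$$

If $k\le c\beta$ with $c$ small, then $\delta\le e^{-\beta/2}$. By Hahn–Banach, $I(h)=\int_0^\infty hu\,e^{-V}$ on $\mathbb R[x]_{2k}$ for some $u$ with $|u|\le\delta$. The probability density proportional to $(1-u)e^{-V}1_{\{x>0\}}$ is a level-$k$ solution. Its mean tends to $1$ as $\beta\to\infty$, and $\beta\ge2/c$. The mean is therefore at least $1/2$ if $c$ is small enough.

(b) Put $L=(k/\beta)^{1/4}\ge1$. Then $V\le k$ on $[-L,L]$, and $V(iLs)\ge ks^4$. By (R7),

$$|I(h)|\le C^k\int_0^\infty(1+s)^{2k}e^{-ks^4}ds\int_{\mathbb R}|h|e^{-V}\le C^k\int_{\mathbb R}|h|e^{-V}.$$

The same bound holds for $\Delta(h)$. Since $I(x)<0$, we have $\Delta(x)\ge\int_0^\infty xe^{-V}\ge c\int_{\mathbb R}e^{-V}$. Lemma 7.3 completes the proof. ∎

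## 7 Auxiliary results

### 7.1 Results from previous work

**(R1) Existence of a $b$-function** [Saito et al., 2000, Theorem 5.1.2 and Section 5.5]. In the Weyl algebra, give $x_i$ weight $1$ and $\partial_i$ weight $-1$, and put $\theta=\sum_i\partial_ix_i$. Every holonomic left ideal contains an operator $b(\theta)-S$, where $b$ is a monic polynomial and all terms of $S$ have negative weight.

**(R2) Twisted de Rham cohomology** [Dimca and Saito, 1993]. For nonconstant $V$ and all but finitely many $t\in\mathbb C$, the fiber $X_t=V^{-1}(t)\subset\mathbb C^D$ is smooth, and

$$\dim\big(\mathbb C[x]/\mathcal T(\mathbb C[x]^D)\big)=\dim\widetilde H_{D-1}(X_t;\mathbb C).$$

This is the top-degree case of their theorem, with $\widetilde H$ denoting reduced homology.

**(R3) Algebraic de Rham theorem** [Grothendieck, 1966]. On a smooth affine complex variety, every complex cohomology class is represented by the restriction of a polynomial form.

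**(R4) Semialgebraic geometry.** Semialgebraic sets have finitely many components and can be triangulated. Semialgebraic functions of one variable grow at most polynomially. A continuous semialgebraic map to $\mathbb R$ is semialgebraically trivial over some ray $[t_0,\infty)$, by Hardt's theorem [Bochnak et al., 1998, Chapters 2 and 9].

In a semialgebraic family of sets of dimension at most $l$, the $l$-dimensional volume inside a ball of radius $r$ is at most $Cr^l$ [Yomdin and Comte, 2004, Chapter 5]. Compact semialgebraic chains compute homology and satisfy Stokes' formula [Hardt et al., 2011].

**(R5) Uniform denominators** [Reznick, 1995]. If a homogeneous polynomial $h$ is positive away from the origin, then $|x|^{2N}h$ is a sum of squares for all large $N$.

**(R6) Exponentially bounded moments** [Berg and Maserick, 1984]. Suppose a functional $L$ on $\mathbb R[x]$ is nonnegative on squares and satisfies $|L(x^\alpha)|\le C^{1+|\alpha|}$. Then $L$ is integration against a unique compactly supported positive measure.

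**(R7) Classical polynomial inequalities.** Let $h$ have degree at most $m\ge1$, and let $J\subset\mathbb R^\ell$ be a cube of side $a$. The Nikolskii and Bernstein–Walsh inequalities give, for $z\in\mathbb C^\ell$,

$$\sup_J|h|\le(Cm^2/a)^\ell\int_J|h|,\qquad|h(z)|\le\big(C+C\operatorname{dist}(z,J)/a\big)^m\sup_J|h|,$$

with $C$ depending only on $\ell$.

### 7.2 Results concerning approximation

**Lemma 7.1 (Cutoffs of order 1/2).** For each integer $j\ge1$ and each $t\ge1$ there is an entire function $\psi=\psi_{j,t}$, real on $\mathbb R$, such that:

(i) $|1-\psi(s)|\le e^{-j}$ for complex $|s|\le t$, and $|\psi'(s)|\le e^{-j}$ for $|s|\le t-1$;

(ii) $0\le\psi(s)\le\min\{1,32t/s\}^j$ and $|\psi'(s)|\le Cj\min\{1,32t/s\}^j$ for $s\ge0$;

(iii) $|\psi(s)|\le e^{3j(1+\sqrt{|s|})}$ on $\mathbb C$;

(iv) the Taylor polynomials satisfy $|\psi(s)-\psi^{[N]}(s)|\le2^{-N}e^{|s|/8}$ on $\mathbb C$ for $N\ge324j^2$;

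(v) for an absolute constant $s_*>1$, as $j\to\infty$, $\psi(s)\to1$ on $[0,s_*t)$ and $\psi(s)\to0$ on $(s_*t,\infty)$.

*Proof.* We compose the standard binomial amplification polynomial with a squared sinc function. Let

$$\omega(s)=\frac{\sin^2\sqrt s}{s},\qquad b_j(z)=\sum_{l=j}^{2j}\binom{2j}lz^l(1-z)^{2j-l},\qquad\psi(s)=b_j\big(\omega(s/8t)\big).$$

For $|s|\le1/8$, the power series gives $|1-\omega(s)|\le1/16$. For $|1-z|\le1/16$, we have $|1-b_j(z)|\le(17/64)^j\le e^{-j}$. With Cauchy's estimate, this proves (i).

On $[0,1]$ we have $0\le b_j(z)\le\min\{1,4z\}^j$ and

$$b_j'(z)=j\binom{2j}jz^{j-1}(1-z)^j\le\min\{2j,\ j4^jz^{j-1}\}.$$

For $s\ge0$ we have $0\le\omega(s)\le\min\{1,1/s\}$ and $|\omega'(s)|\le C\min\{1,1/s\}$. These bounds give (ii).

Property (iii) follows from $|b_j(z)|\le(1+2|z|)^{2j}$ and $|\omega(s)|\le e^{2\sqrt{|s|}}$.

For (iv), Cauchy's estimate on $|s|=20l$ bounds the $l$-th Taylor coefficient by $e^l(20l)^{-l}$ when $l\ge324j^2$. Since $|s|^l\le(8l/e)^le^{|s|/8}$, the $l$-th term is at most $(2/5)^le^{|s|/8}$. Sum over $l>N$.

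Finally, $\omega$ crosses $1/2$ exactly once on $[0,\infty)$. The law of large numbers for the binomial distribution gives (v). ∎

The next lemma combines the square-root series familiar from bounded moment problems with a Chebyshev identity of the kind used by Gribling et al. [2025]. For $h=\sum h_\alpha x^\alpha$, define the submultiplicative norm $\|h\|_\rho=\sum|h_\alpha|\rho^{|\alpha|}$.

**Lemma 7.2.** Let $m\ge1$, and let $L$ be a real linear functional on $\mathbb R[x]_{6m}$ with $|L(h)|\le a\|h\|_\rho$. Suppose that $L(h^2)\ge-\delta\|h\|_\rho^2$ whenever $\deg h\le3m$, where $\delta\ge0$. Then

$$|L(h)|\le C_Dm^D(a+9^m\delta)\sup_{B_{3\rho}}|h|\qquad(\deg h\le m).$$

*Proof.* Rescale so that $\rho=1/3$. Let $\mathsf T_l,\mathsf U_l$ be the Chebyshev polynomials, with $\mathsf U_{-1}=0$. For $|\alpha|\le m$, put

$$\mathsf T_\alpha=\prod_i\mathsf T_{\alpha_i}(x_i),\qquad s_i=\mathsf U_{\alpha_i-1}(x_i)\prod_{j<i}\mathsf T_{\alpha_j}(x_j).$$

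The three-term recurrence gives $\|\mathsf T_\alpha\|_1\le3^m$ and $\|s_i\|_1\le3^m$. Telescoping gives $1-\mathsf T_\alpha^2=\sum_i(1-x_i^2)s_i^2$.

Let $v$ be the Taylor polynomial of $\sqrt{1-x^2}$ of degree $2m$, so that $\|v\|_1\le2$. The remainder $r=1-x^2-v^2$ has only terms of degree greater than $2m$. Hence $\|r\|_{1/3}\le4\cdot9^{-m}$. Now

$$2(1\pm\mathsf T_\alpha)=(1\pm\mathsf T_\alpha)^2+\sum_i\big(v(x_i)s_i\big)^2+\sum_ir(x_i)s_i^2 .$$

Applying $L$ gives $|L(\mathsf T_\alpha)|\le(2D+2)(a+9^m\delta)$. A polynomial $h$ of degree at most $m$ has at most $(m+1)^D$ Chebyshev coefficients, each bounded by $2^D\sup_{B_1}|h|$. Summing proves the claim. ∎

**Lemma 7.3.** Let $V$ be coercive. Suppose that $\Delta\in\mathcal E$ satisfies $|\Delta(h)|\le b\,\mathbb E_P|h|$ on $\mathbb R[x]_{2k}$ for some $b>0$. Then some probability measure $Q$ is a level-$k$ solution and satisfies

$$|\mathbb E_Qf-\mathbb E_Pf|\ge\frac{|\Delta(f-\mathbb E_Pf)|}{3b}\qquad(\deg f\le2k).$$

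*Proof.* By Hahn–Banach, $\Delta(h)=\mathbb E_P[hu]$ on $\mathbb R[x]_{2k}$ for some $u$ with $|u|\le b$. The positive measure $(1+u/(2b))P$ obeys the level-$k$ identities, and its mass lies in $[1/2,3/2]$. Normalize it to obtain $Q$. ∎
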